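# Exact Sharing of Frequency Reserves without Communication through Symmetric Bipolar Multi-Terminal HVDC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a time-invariant decentralized controller for sharing frequency reserves between asynchronous AC areas through a bipolar multi-terminal HVDC grid with identical poles. It uses the imbalance between the pole voltages as a grid-wide signal, and needs no communication network and no knowledge of the topology or the line resistances. The model has aggregated AC areas, ideal converters, inductive lines and the exact nonlinear relation between power and current. Under local tuning inequalities, which involve one upper bound on the line time constants, every solution converges to the set of equilibria, on every connected grid and for every constant disturbance. At equilibrium there is no return current. All areas whose voltage limiter is inactive then share the reserves exactly, and those with secondary control have zero frequency error. For resistive lines the limiter can be omitted. Under an explicit bound on the loading and on one conserved quantity, no limiter is active at equilibrium, and the equilibrium is unique and globally asymptotically stable on the level set of that quantity.

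## I. Introduction

A synchronous AC grid shares its frequency reserves without any exchange of data, since all generators see the same frequency in steady state. A multi-terminal high-voltage direct current (MTDC) grid can move reserves between asynchronous AC areas, but it seems to have no comparable signal. The DC voltage differs between terminals by the resistive drops, and these are caused by the very flows that are to be controlled.

Andreasson, Wiget, Dimarogonas, Johansson and Andersson [1] studied a proportional controller which uses only the local frequency and DC voltage. For a linearized model with resistive lines, they proved stability for all positive gains and bounded the static errors. They expected that removing these errors would require both integral action and communication, and their later controllers [2] use both. Communication, however, introduces outages and delays, and the delays can destabilize the system [3].

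Later communication-free schemes cover general hybrid AC/DC networks [4], [5], but their sharing error still depends on the DC resistances. Nonlinear droop curves improve the compromise between sharing and voltage regulation [6]. For an HVDC-connected wind plant, proportional steady-state frequencies are obtained despite losses in [7]. In DC microgrids, accurate sharing has been obtained by superimposing a persistent AC signal, with a small-signal stability analysis [8]. With communication, consensus controllers achieve exact current sharing [9], also together with voltage containment [10]. Exact power sharing under nonlinear power flow is proved in [11], again with communication, for resistive lines and initial states in a sublevel set of a Lyapunov function.

We show that communication is unnecessary if the grid is bipolar, which is a standard configuration for HVDC transmission. Single-conductor models such as that of [1] discard the difference between the two pole voltages. If the poles are identical and carry equal currents, their resistive drops cancel in this difference. It is then the same at all terminals, whatever the power flows are, and it can play the role that frequency plays in an AC grid. In our controller, each station pulls its pole imbalance towards a value proportional to the reserve activated in its area. Any disagreement produces a return current, which the station integrates into its voltage reference.

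The main result is that this scheme converges globally, for the nonlinear model with inductive lines. The tuning conditions do not depend on the size, topology or loading of the grid, and no time-scale approximation is made. Sharing is exact among all areas whose voltage reference is not at its limit, and we give an explicit condition under which this includes every area. We are not aware of an earlier global result on exact power sharing for this model, even with communication.

Several ingredients are known. The splitting of a bipolar grid into two modes is described in [12]. The logarithmic potential and the conserved mean of logarithmic voltages appear in [11]. Line inductances are treated with a Brayton–Moser function [13], in the manner of [14]. The new elements are the use of the imbalance mode for reserve sharing, and a coupling of the two modes to the AC areas which admits a global Lyapunov function.

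Section II fixes the notation, and Section III states the model and the objective. Section IV presents the controller and proves global convergence. Section V studies the equilibria and their robustness. Section VI gives a numerical example, and Section VII concludes.

## II. Preliminaries

Let $\mathcal G$ be a connected graph with $n\ge2$ vertices, incidence matrix $\mathcal B$ and edge resistances $R=\operatorname{diag}(R_e)>0$. Its Laplacian is $\mathcal L_R=\mathcal BR^{-1}\mathcal B^T$, and $R^{\max}$ is the largest effective resistance between two vertices. We write $\mathbf 1$ for the vector of ones and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The following standard inequalities hold for all $v$, and all $a$ with $\mathbf 1^Ta=0$:

$$
a^Tv\le\tfrac12\|a\|_1\operatorname{osc}v,\qquad(\operatorname{osc}v)^2\le R^{\max}\,v^T\mathcal L_Rv. \tag{1}
$$

The projection onto $[-\rho,\rho]$ is denoted $\operatorname{sat}_\rho$. For $\rho=\infty$ it is the identity.

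## III. Model and problem setup

Each vertex of $\mathcal G$ is a converter station with a positive and a negative pole. Let $V_i^\pm$ be the pole voltages and $I_i^\pm$ the injected currents, with signs reversed on the negative pole. Define

$$
V_i=\frac{V_i^++V_i^-}2,\quad Z_i=\frac{V_i^+-V_i^-}2,\quad I_i=I_i^++I_i^-,\quad J_i=I_i^+-I_i^-.
$$

We call $Z_i$ the imbalance voltage and $J_i$ the return current. The injected power is

$$
V_i^+I_i^++V_i^-I_i^-=V_iI_i+Z_iJ_i,
$$

and this relation is not linearized. As in [1], the converters are lossless and instantaneous, so $I_i$ and $J_i$ are control inputs.

The two poles are assumed to be identical. Adding and subtracting their circuit equations then gives two decoupled circuits,

$$
C\dot V=-\mathcal Bf+I,\qquad L\dot f=-Rf+\mathcal B^TV, \tag{2}
$$

$$
C^0\dot Z=-\mathcal B^0h+J,\qquad L^0\dot h=-R^0h+(\mathcal B^0)^TZ, \tag{3}
$$

where $f$ and $h$ are the line currents of the two modes. The matrices $C,C^0,R,R^0>0$ and $L,L^0\ge0$ are diagonal. A current whose inductance is zero is not a state.

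For uncoupled poles with an ideal earth return, (3) has the same coefficients as (2). We let the imbalance circuit have its own coefficients, and require only that the kernel of $(\mathcal B^0)^T$ is spanned by $\mathbf 1$. Equation (2) with $L=0$ is the DC model of [1].

Each station is connected to its own AC area, modeled as in [1] by an aggregated swing equation:

$$
m_i\dot\omega_i=-q_i+p_i-V_iI_i-Z_iJ_i,\qquad q_i=K_i^{\rm droop}\omega_i+\eta_i. \tag{4}
$$

Here $\omega_i$ is the frequency deviation and $m_i,K_i^{\rm droop}>0$. The constant $p_i$ is the scheduled export plus an unknown disturbance. The activated reserve $q_i$ is counted positive when generation is reduced. It consists of the droop response and a secondary control input $\eta_i$.

Let $x_i=\ln(V_i/V^{\rm nom})$ be the logarithmic voltage deviation. Let $w_i>0$, with $\sum_iw_i=1$, be the agreed shares of the areas.

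**Objective 1.** The reserves should be shared exactly and without return current, and each area with secondary control should recover its nominal frequency:

$$
\frac{q_i}{w_i}-\frac{q_j}{w_j}\to0,\qquad J_i\to0,\qquad\omega_i\to0\ \text{ if area $i$ has secondary control}. \tag{5}
$$

In addition, $\limsup_{t\to\infty}|x_i(t)|\le e^V$ should hold for all $i$, where $e^V$ is a given scalar.

For $w_i=1/n$, the first limit is the sharing objective of [1] with zero error, except that the DC losses are now shared as well.

## IV. Decentralized bipolar MTDC control

Station $i$ has an integrator state $\xi_i$. It computes a limited voltage reference $r_i$ and a signal $g_i$ by

$$
r_i=\operatorname{sat}_\rho\big(\xi_i+\alpha_i(q_i+\eta_i)\big),\qquad g_i=\frac{r_i-\xi_i}{\alpha_i}-\eta_i. \tag{6}
$$

We call the limiter inactive if $|r_i|<\rho$. In that case $g_i=q_i$. The controller is

$$
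\begin{aligned}
V_iI_i&=K_i^V(r_i-x_i), &\qquad \dot\xi_i&=\frac k{w_i}J_i,\\
\sigma_i(Z_i)J_i&=\frac\beta{w_i}g_i-Z_i, &\dot\eta_i&=\gamma_i(g_i-\eta_i).
\end{aligned} \tag{7}
$$

The gains $K_i^V,\alpha_i>0$ and $\gamma_i\ge0$, and the smooth positive function $\sigma_i$, are chosen locally. An area without secondary control has $\gamma_i=0$, and then $\eta_i\equiv0$ is not a state. The constants $\beta,k>0$ and $\rho\in(0,\infty]$ are common and fixed in advance. Only the ratios $\beta/w_i$ and $k/w_i$ enter (7), so the normalization of the shares need not be known.

While the limiter is inactive, the first equation of (7) is the droop law of [1], written for the logarithmic voltage and with a moving set point. Its frequency gain is $K_i^\omega=\alpha_iK_i^VK_i^{\rm droop}$. The last equation is then the ordinary integral controller $\dot\eta_i=\gamma_iK_i^{\rm droop}\omega_i$. Define

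$$
M_i=\frac{m_i}{\alpha_iK_i^{\rm droop}},\qquad V^{\min}=V^{\rm nom}\exp(-\rho).
$$

**Assumption 1.** There is a $\tau\ge0$ such that every line in (2) has $L_e=0$ or $L_e<\tau R_e$, and every station satisfies

$$
\tau K_i^\omega<m_i,\qquad\tau K_i^V\le14\,C_i(V^{\min})^2,\qquad4\gamma_im_i<K_i^{\rm droop}, \tag{8}
$$

$$
\sigma_i(z)>\frac\beta{kM_i}\Big(\frac{kM_i}{w_i}-z\Big)^2\quad\text{for all }z\in\mathbb R. \tag{9}
$$

**Remark 1.** If $\rho<\infty$, each station can satisfy (8)–(9) on its own, by taking $K_i^V$ and $\gamma_i$ small and $\sigma_i(z)=s_i(1+z^2)$ with $s_i$ large. It needs only $\tau$ and bounds on its own inertia and capacitance. For resistive lines we may take $\tau=0$. Then $K_i^V$ and $K_i^\omega$ are unrestricted, and $\rho=\infty$ is allowed.

Since $\mathbf 1^T\mathcal B^0=0$, the quantity

$$
c=\sum_iw_i\xi_i-k\sum_iC_i^0Z_i \tag{10}
$$

is constant along solutions. It is zero if the integrators are started at zero while the poles are balanced.

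**Theorem 1.** *Let Assumption 1 hold. For every $p\in\mathbb R^n$ and every initial state with $V>0$, the solution of (2)–(4), (6), (7) exists for all $t\ge0$. It is bounded, each $V_i$ is bounded away from zero, and it converges to the set of equilibria. At every equilibrium:*

1. *$J=0$, $h=0$ and $Z=\beta\lambda\mathbf 1$ for some $\lambda\in\mathbb R$.*
2. *$|x_i|\le\rho$ for all $i$.*
3. *Every area with inactive limiter has $q_i=w_i\lambda$, and also $\omega_i=0$ if $\gamma_i>0$.*

*In particular, if $\tau=0$ and $\rho=\infty$, then (5) holds for every disturbance and every such initial state.*

*Proof.* The vector field is locally Lipschitz on $\{V>0\}$. Solutions are therefore unique and have locally Lipschitz derivatives, and the calculations below hold for almost all $t$. Write $u_i=V_iI_i=K_i^V(r_i-x_i)$. Consider $W=W_1+W_2+W_3$, where

$$
\begin{aligned}
W_1&=\tfrac12V^T\mathcal L_RV+\tfrac\tau2\sum_iC_i\dot V_i^2+\tfrac12\sum_e\Big(\tau-\frac{L_e}{R_e}\Big)L_e\dot f_e^2,\\
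W_2&=\frac k{2\beta}\big(Z^TC^0Z+h^TL^0h\big),\\
W_3&=\sum_i\Big[\frac{u_i^2}{2K_i^V}-p_ir_i+\frac{\alpha_i}2(g_i^2+\eta_i^2)\Big].
\end{aligned}
$$

The derivatives in $W_1$ are expressed through (2), so $W$ is a locally Lipschitz function of the state.

*Step 1: the two circuits.* Let $v_e=(\mathcal B^TV)_e=R_ef_e+L_e\dot f_e$. For every line, including those with $L_e=0$,

$$
\frac d{dt}\Big[\frac{v_e^2}{2R_e}+\tfrac12\Big(\tau-\frac{L_e}{R_e}\Big)L_e\dot f_e^2\Big]=\dot v_e(f_e+\tau\dot f_e)-(\tau R_e-L_e)\dot f_e^2.
$$

Put $D_f=\sum_e(\tau R_e-L_e)\dot f_e^2\ge0$. Summing over the lines and using $\mathcal Bf=I-C\dot V$ gives

$$
\dot W_1=\dot V^T(I+\tau\dot I)-\dot V^TC\dot V-D_f.
$$

From $I_i=u_i/V_i$ and $\dot V_i=V_i\dot x_i$ we get

$$
\dot V_iI_i=u_i\dot x_i,\qquad\dot V_i\dot I_i=K_i^V\dot x_i\dot r_i-(K_i^V+u_i)\dot x_i^2.
$$

Hence

$$
\dot W_1=\sum_i\Big[u_i\dot x_i+\tau K_i^V\dot x_i\dot r_i-\big(\tau(K_i^V+u_i)+C_iV_i^2\big)\dot x_i^2\Big]-D_f.
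$$

We claim that, in every state,

$$
\tau(K_i^V+u_i)+C_iV_i^2\ge\tfrac12\tau K_i^V+\tfrac1{20}C_iV_i^2. \tag{11}
$$

This is clear for $\tau=0$. If $\tau>0$, then $\rho<\infty$ by (8). With $y=x_i+\rho$ we have $u_i\ge-K_i^Vy$ and $V_i=V^{\min}\exp(y)$. The inequality $y-\frac12\le\frac12\exp(2y-2)$ and (8) give

$$
-\tau\big(u_i+\tfrac12K_i^V\big)\le\tau K_i^V\big(y-\tfrac12\big)\le7\exp(-2)\,C_iV_i^2\le\tfrac{19}{20}C_iV_i^2,
$$

which is (11). Since $\dot x_i\dot r_i-\frac12\dot x_i^2\le\frac12\dot r_i^2$, it follows that

$$
\dot W_1\le\sum_i\Big[u_i\dot x_i+\tfrac12\tau K_i^V\dot r_i^2-\tfrac1{20}C_i\dot V_i^2\Big]-D_f. \tag{12}
$$

For the imbalance circuit, (3) gives

$$
\dot W_2=\frac k\beta\big(Z^TJ-h^TR^0h\big). \tag{13}
$$

*Step 2: the stations.* We drop the index $i$. Wherever $\dot r$ exists and is nonzero, the limiter is inactive. At such times $q=g$ and $\dot r=\dot\xi+\alpha K^{\rm droop}\dot\omega+2\alpha\dot\eta$. Thus, almost everywhere,

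$$
q\dot r=g\dot r,\qquad m\dot\omega\dot r=M\dot r(\dot r-\dot\xi-2\alpha\dot\eta).
$$

Equations (4), (6) and (7) give, respectively,

$$
u-p=-m\dot\omega-q-ZJ,\qquad\dot r=\dot\xi+\alpha(\dot g+\dot\eta),\qquad g\dot\xi=\frac k\beta(ZJ+\sigma J^2).
$$

The contribution of the station to $\dot W_3$ is therefore

$$
\begin{aligned}
&-u\dot x+(u-p)\dot r+\alpha(g\dot g+\eta\dot\eta)\\
&\quad=-u\dot x-m\dot\omega\dot r-ZJ\dot r-g\dot\xi-\alpha(g-\eta)\dot\eta\\
&\quad=-u\dot x-\frac k\beta ZJ-M\dot r^2-\frac k\beta\sigma J^2-\alpha\gamma(g-\eta)^2\\
&\qquad+\Big(\frac{kM}w-Z\Big)J\dot r+2M\alpha\gamma(g-\eta)\dot r.
\end{aligned}
$$

The first two terms cancel against (12) and (13). To each of the last two we apply $b\dot r\le\frac M4\dot r^2+b^2/M$. This yields

$$
\begin{aligned}
\dot W\le{}&-D_f-\frac k\beta h^TR^0h-\sum_i\Big[\tfrac1{20}C_i\dot V_i^2+\tfrac12(M_i-\tau K_i^V)\dot r_i^2\Big]\\
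&-\sum_i\alpha_i\gamma_i(1-4M_i\alpha_i\gamma_i)(g_i-\eta_i)^2\\
&-\sum_i\Big[\frac k\beta\sigma_i(Z_i)-\frac1{M_i}\Big(\frac{kM_i}{w_i}-Z_i\Big)^2\Big]J_i^2.
\end{aligned} \tag{14}
$$

By (8), $M_i>\tau K_i^V$ and $4M_i\alpha_i\gamma_i<1$. By (9), the coefficient of $J_i^2$ is positive. So $W$ is nonincreasing.

*Step 3: boundedness.* The function $W_+=W+p^Tr$ is a sum of nonnegative terms. We claim that along a given solution

$$
\|r\|=O\big(1+\sqrt{W_+}\big). \tag{15}
$$

This is trivial for $\rho<\infty$. In general, the quantities $r-x$, $g$, $\eta$, $Z$ and $\operatorname{osc}V$ are $O(\sqrt{W_+})$. By (6) and (10),

$$
w^Tr=c+k\sum_iC_i^0Z_i+\sum_iw_i\alpha_i(g_i+\eta_i), \tag{16}
$$

so $|w^Tx|=O(1+\sqrt{W_+})$. If $\operatorname{osc}x\le1$, this proves (15). Otherwise $\operatorname{osc}V\ge\frac12V^{\rm nom}\exp(\max_ix_i)$, so every $x_i$ has an upper bound of order $\sqrt{W_+}$. The bound on $w^Tx$ then gives a lower bound on every $x_i$ of order $1+\sqrt{W_+}$, and (15) follows again.

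Together with $W_+\le W(0)+\|p\|\|r\|$, (15) shows that $W_+$ is bounded. Hence $r,x,g,\eta,\xi,Z,f,h$ are bounded, and so are $u$ and $J$. By (4), $\omega$ is the state of a stable linear system with bounded input. The solution thus stays in a compact subset of $\{V>0\}$ and exists for all $t\ge0$.

*Step 4: convergence.* The limit set of the solution is compact and invariant, and $W$ is constant on it. Along any solution in this set, (14) forces $h=0$ and $J=0$, and forces $V,f,r,\eta$ to be constant. Then $Z$, $\xi$ and $u$ are constant too. Finally, $\omega$ solves a stable linear equation with constant input and is bounded on all of $\mathbb R$, so it is constant. The limit set therefore consists of equilibria.

*Step 5: equilibria.* At an equilibrium, $\dot\xi=0$ gives $J=0$, and (13) gives $h=0$. By (3), $Z=\beta\lambda\mathbf 1$ for some $\lambda$. By (7), $g_i=w_i\lambda$, and $\eta_i=g_i$ if $\gamma_i>0$. This proves claims 1 and 3.

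Moreover, $u_i=V_i(\mathcal L_RV)_i$ is nonnegative where $V_i$ is largest and nonpositive where it is smallest. Since $u_i=K_i^V(r_i-x_i)$,

$$
\min_jr_j\le x_i\le\max_jr_j\quad\text{for all }i, \tag{17}
$$

which proves claim 2. ∎

**Remark 2.** The theorem allows any $\beta>0$, and the standing imbalance $\beta\lambda$ drives no current. If $\gamma=0$ and $w_i$ is proportional to $K_i^{\rm droop}$, all areas with inactive limiter have the same frequency deviation at equilibrium, as if they were synchronously connected.

## V. Equilibrium analysis

When $\rho<\infty$, Theorem 1 does not say which limiters are active at equilibrium. We now give a condition under which none is. Define the total imbalance, the lossless target exports and the total transfer by

$$
\bar p=\sum_ip_i,\qquad\pi_i=p_i-w_i\bar p,\qquad S=\tfrac12\|\pi\|_1.
$$

Let $\nu_i=2$ if $\gamma_i>0$ and $\nu_i=1$ otherwise, and put

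$$
\Theta=\frac2{\min_iK_i^V}+\frac{2R^{\max}}{(V^{\min})^2},\qquad A=k\beta\sum_iC_i^0+\sum_i\nu_i\alpha_iw_i^2,
$$

$$
\theta=\Theta S,\qquad\mu=\theta+A\big(|\bar p|+2\theta S\big).
$$

Let $\mathcal X_c$ be the set of states with $V>0$ on which (10) has the value $c$.

**Theorem 2.** *Let Assumption 1 hold, and suppose that*

$$
|c|+\mu<\rho\le\tfrac14. \tag{18}
$$

*Then $\mathcal X_c$ contains exactly one equilibrium. Relative to $\mathcal X_c$, it is globally asymptotically stable and locally exponentially stable. All limiters are inactive there, and*

$$
q_i=w_i(\bar p-\ell),\qquad|x_i-c|\le\mu,
$$

*where $\ell=V^T\mathcal L_RV\le2\theta S$ is the DC loss. Hence Objective 1 holds with $e^V=|c|+\mu$ for every initial state in $\mathcal X_c$.*

**Remark 3.** The bounds in [1] trade sharing accuracy against voltage deviation. Here the sharing error is zero for every tuning covered by the theorem. For resistive lines and $c=0$, taking $K_i^V$ large and $\alpha_i,\beta$ small brings $e^V$ arbitrarily close to $2R^{\max}S/(V^{\min})^2$. This term bounds the resistive drop caused by the transfer itself.

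*Proof.* *Step 1: no limiter is active.* Take any equilibrium in $\mathcal X_c$ and let $N_i=q_i-g_i$. By (6), $N_i>0$ only if $r_i=\rho$, and $N_i<0$ only if $r_i=-\rho$. Write $\bar r=w^Tr$. Since $\sum_iu_i=\ell$, equations (4) and (16) give

$$
u_i=p_i-w_i\lambda-N_i,\qquad\lambda=\bar p-\ell-\sum_iN_i,\qquad\bar r=c+A\lambda. \tag{19}
$$

We have $N_i(r_i-\bar r)\ge0$ and $\sum_iw_i(r_i-\bar r)=0$. Therefore, by (1),

$$
\sum_iu_i(r_i-\bar r)\le\pi^Tr\le S\operatorname{osc}r.
$$

Let $F(v)=v(\ln(v/V^{\rm nom})-\bar r)$. By claim 2 of Theorem 1, $F'\ge1-2\rho\ge\frac12$ between the smallest and the largest voltage. Hence

$$
\sum_iu_i(x_i-\bar r)=\sum_{e=\{i,j\}}\frac{(V_i-V_j)(F(V_i)-F(V_j))}{R_e}\ge\frac\ell2.
$$

Since $r_i=x_i+u_i/K_i^V$, we conclude that

$$
E:=\sum_i\frac{u_i^2}{K_i^V}+\frac\ell2\le S\operatorname{osc}r.
$$

On the other hand, (1) and the Cauchy–Schwarz inequality give, for $i\ne j$,

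$$
|r_i-r_j|\le\frac{|u_i|}{K_i^V}+\frac{|u_j|}{K_j^V}+\frac{\sqrt{R^{\max}\ell}}{V^{\min}}\le\sqrt{\Theta E}.
$$

Combining the last two estimates,

$$
\operatorname{osc}r\le\theta,\qquad\ell\le2E\le2\theta S. \tag{20}
$$

As $\theta<2\rho$, the upper and the lower limit cannot both be attained. If some $r_i=\rho$, then $N\ge0$, so $\lambda\le\bar p$ and $\rho\le\bar r+\theta\le c+\mu$. If some $r_i=-\rho$, then $N\le0$, so $\lambda\ge\bar p-\ell$ and $-\rho\ge\bar r-\theta\ge c-\mu$. Both cases contradict (18).

Thus all limiters are inactive, $\lambda=\bar p-\ell$ and $|r_i-c|\le\mu$. By (17), also $|x_i-c|\le\mu$.

*Step 2: nondegeneracy.* Write $u_i(x)=V_i(\mathcal L_RV)_i$ and $r_i(x)=x_i+u_i(x)/K_i^V$. By Step 1, the equilibria in $\mathcal X_c$ correspond one-to-one to the solutions $(x,\lambda)$ of

$$
u(x)+w\lambda=p,\qquad w^Tr(x)-A\lambda=c \tag{21}
$$

with $\|r(x)\|_\infty<\rho$. Indeed, $(x,\lambda)$ determines all the other states.

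At such a solution, let $(\delta,\delta_\lambda)\ne0$ solve the linearization of the first equation of (21). Let $\delta_c$ be the resulting variation of the left side of the second. We show that

$$
\delta_1,\dots,\delta_n\text{ and }\delta_c\text{ are nonzero and have the same sign.} \tag{22}
$$

Let $\mathcal L_V\ge(V^{\min})^2\mathcal L_R$ be the Laplacian with edge weights $V_iV_j/R_e$. The linearized equation is

$$
(\mathcal L_V\delta)_i=-2u_i\delta_i-w_i\delta_\lambda.
$$

Summing over $i$ gives $\delta_\lambda=-2u^T\delta$. So $\delta\ne0$, and we may normalize to $\|\delta\|_\infty=\max_i\delta_i=1$.

Since $u=\pi+w\ell$ and $\theta<\frac14$, (20) gives $\|u\|_1\le\frac52S$. Hence $\|\mathcal L_V\delta\|_1\le4\|u\|_1\le10S$. By (1),

$$
(\operatorname{osc}\delta)^2\le\frac{R^{\max}}{(V^{\min})^2}\,\delta^T\mathcal L_V\delta\le\frac\Theta2\cdot5S\operatorname{osc}\delta.
$$

Thus $\operatorname{osc}\delta\le\frac52\theta$, and $\delta_i\ge1-\frac52\theta>0$ for all $i$. It follows that

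$$
\delta_\lambda=-2\pi^T\delta-2\ell\,w^T\delta\le5\theta S.
$$

Using $\sum_iw_i^2/K_i^V\le\Theta/2$, we obtain

$$
\delta_c=w^T\delta-\Big(A+\sum_i\frac{w_i^2}{K_i^V}\Big)\delta_\lambda\ge1-\tfrac52\mu-\tfrac52\theta^2>1-\tfrac58-\tfrac5{32}>0.
$$

This proves (22). In particular, the Jacobian of (21) is nonsingular.

*Step 3: uniqueness.* Replace $p$ by $ap$ with $a\in[0,1]$, which does not increase $\mu$. By Steps 1 and 2, for all $a$ the solutions of (21) in the open set $\|r(x)\|_\infty<\rho$ are nondegenerate and lie in one compact subset of it. By the implicit function theorem, their number is independent of $a$.

For $a=0$ we have $\mu=0$, and the only solution is $x=c\mathbf 1$, $\lambda=0$. So for $a=1$ there is exactly one equilibrium $X^*$. By Theorem 1, it attracts all of $\mathcal X_c$.

*Step 4: stability.* All solutions in $\mathcal X_c$ converge to $X^*$ while $W$ is nonincreasing, so $X^*$ minimizes $W$ on $\mathcal X_c$. Near $X^*$ the limiters are inactive, and both $W$ and the vector field are smooth. Let $H\ge0$ be the Hessian of $W$ and $\mathcal A$ the Jacobian of the vector field at $X^*$, both restricted to $\mathcal X_c$.

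Near $X^*$, the quantities that are squared with positive coefficients in (14) determine the state derivative $\dot X$ linearly. In particular, $\dot\omega$ is recovered from $\dot r$, $\dot\xi$ and $\dot\eta$. Hence $\dot W\le-\kappa\|\dot X\|^2$ near $X^*$ for some $\kappa>0$. Expanding to second order gives $v^TH\mathcal Av\le-\kappa\|\mathcal Av\|^2$ for all real $v$. For an eigenvalue $s$ of $\mathcal A$ with unit eigenvector $v$, this yields

$$
\operatorname{Re}(s)\,v^*Hv\le-\kappa|s|^2.
$$

So $s=0$ or $\operatorname{Re}s<0$. A null vector of $\mathcal A$ solves the linearized equilibrium equations. The eliminations in Step 5 of the proof of Theorem 1 reduce these to the linearization of (21), which is nonsingular. Thus $\mathcal A$ is Hurwitz. ∎

In practice, leakage currents and sensor offsets would make $c$ drift. One station can prevent this by slowly regulating its own voltage:

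$$
\dot\xi_1=\frac k{w_1}J_1-\epsilon x_1. \tag{23}
$$

This station is not a slack bus, since its area still provides only its agreed share.

**Theorem 3.** *Let Assumption 1 hold, let $2\mu<\rho\le\frac14$, and let station 1 use (23). For all sufficiently small $\epsilon>0$, the closed loop has an equilibrium which is locally exponentially stable in the full state space. At this equilibrium $V_1=V^{\rm nom}$, $J=0$, $q_i=w_i(\bar p-\ell)$ for all $i$, and $\omega_i=0$ whenever $\gamma_i>0$.*

*Proof.* Condition (18) holds for all $c$ in a neighborhood of $[-\mu,\mu]$. The equilibrium $X^*(c)$ of Theorem 2 depends smoothly on $c$, and $dx_1^*/dc>0$ by (22). Since $|x_1^*(c)-c|\le\mu$, there is a $c^*\in[-\mu,\mu]$ with $x_1^*(c^*)=0$. Then $X^*(c^*)$ is an equilibrium for every $\epsilon$.

For $\epsilon=0$, the full Jacobian has a simple zero eigenvalue, and its other eigenvalues are those of the Hurwitz matrix $\mathcal A$. The left and right null vectors are the gradient of (10) and $dX^*/dc$, whose product is one. By first-order perturbation theory, the zero eigenvalue moves to

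$$
-\epsilon w_1\frac{dx_1^*}{dc}+O(\epsilon^2),
$$

which is negative for small $\epsilon>0$. The other eigenvalues remain in the open left half plane. ∎

**Remark 4.** Since its Jacobian is Hurwitz, this equilibrium persists and remains stable under small smooth perturbations, such as leakage, offsets and unequal poles.

For an ideal earth return, the static effect of unequal poles is explicit. Suppose every pole conductor is within a relative tolerance $\varepsilon<1$ of its nominal resistance. Let $\mathcal L_\pm$ be the corresponding perturbations of $\mathcal L_R$. Their pseudoinverses lie between $(1-\varepsilon)\mathcal L_R^\dagger$ and $(1+\varepsilon)\mathcal L_R^\dagger$. At an equilibrium we still have $J=0$, so $Z$ equals $\frac12(\mathcal L_+^\dagger-\mathcal L_-^\dagger)I$ up to a constant. By Cauchy–Schwarz and (1), areas with inactive limiters satisfy

$$
\Big|\frac{q_i}{w_i}-\frac{q_j}{w_j}\Big|=\frac{|Z_i-Z_j|}\beta\le\frac\varepsilon\beta\sqrt{R^{\max}I^T\mathcal L_R^\dagger I}\le\frac{\varepsilon R^{\max}\|I\|_1}{2\beta}.
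$$

The sharing error is thus governed by the mismatch between the resistive drops of the two poles, and not by the drops themselves.

## VI. Numerical example

We check the hypotheses for one set of per-unit parameters, with time in seconds. No simulation is involved. Take the three-terminal grid of [1], with line resistances $0.0015$, $0.0045$ and $0.0015$, so that $R^{\max}=0.0018$. The remaining values are our own. Let $V^{\rm nom}=1$, $w_i=1/3$ and $\sigma_i(z)=1+z^2$, and take

| $m_i$ | $K_i^{\rm droop}$ | $C_i=C_i^0$ | $\tau$ | $K_i^V$ | $\alpha_i$ | $\gamma_i$ | $\beta$ | $k$ | $\rho$ |
|---|---|---|---|---|---|---|---|---|---|
| 10 | 20 | 0.1 | 0.025 | 40 | 0.02 | 0.1 | 0.01 | 1/3 | 0.1 |

Then $K_i^\omega=16$ and $M_i=25$. The inequalities (8) read $0.4<10$, $1\le1.146\ldots$ and $4<20$. Condition (9) holds because $0.0012(25-z)^2\le0.76(1+z^2)$. Theorem 1 therefore applies whenever the line time constants are below 25 ms.

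Furthermore, $\Theta<0.0545$ and $A<0.0144$. For $c=0$, $S\le1$ and $|\bar p|\le1$ we get $\mu<0.071<\rho$. By Theorem 2, each area then takes exactly one third of the imbalance and of the losses, and all frequencies return to nominal. In the limit, $|x_i|<0.071$ and $|Z_i|<0.012$.

## VII. Discussion and Conclusions

A bipolar MTDC grid with identical poles has a steady-state quantity common to all terminals, namely the imbalance voltage at zero return current. We have used it to remove the static errors of the controller of [1] without communication. Under local tuning rules, the nonlinear closed loop converges globally to its equilibria on every connected grid. For resistive lines without a limiter, sharing is exact for all disturbances. With a limiter, and for inductive lines, it is exact for all areas under the explicit condition (18).

The results have limits. Exactness requires identical poles and a return path for the transient currents, so it is lost during a pole outage. The global results rely on the conservation law (10), while the drift correction in Theorem 3 is proved only locally and for a gain that may depend on the grid. The voltage bounds are asymptotic. As in [1], converter dynamics and current limits are neglected, and each AC area is a single machine. Extending the global result to the drift correction and to multi-machine areas with turbine dynamics remains open.
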